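# Low-Rank Sensitivities: The Cost of Relative Precision in Belief Networks with Symmetric Links

Claude

*Autonomous unpublished manuscript*

## Abstract

We show how far the rank of the sensitivity matrices in a tree belief network can be lowered if every probability is to have relative error at most $\epsilon\le 1/2$. Our trees have $L$ edges, each made of $k$ parallel symmetric links of sensitivity $\alpha$ between $n$-valued nodes. We fix $n$ and $\alpha$ and assume that $L/\epsilon$ is subexponential in $k$. The conditional probability matrices have exact rank $n^k$, but approximation is governed by the smaller base
$$M=\frac{(1+(n-1)\alpha)^2}{1+(n-1)\alpha^2}.$$
For a randomized approximation with root-mean-square relative error $\epsilon$, the least rank is $(1+O(\epsilon)+o(1))LM^k/\epsilon^2$, for all $n\ge2$ and $0<\alpha<1$. A single belief network on the same tree that is accurate for all evidence at once needs rank $\Omega(L^2M^k/\epsilon^2)$. We construct one within a factor $O(k)$ of this bound when $n\ge10$ and $\alpha\le1/6$, and when $n\ge5$ and $\alpha$ is small enough. Finally, we show that discarding the smallest singular values requires exponentially larger rank, even on one edge.

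## 1 INTRODUCTION

Exact inference in a belief network with loops usually begins by merging nodes until a tree remains [Pearl, 1988; Lauritzen and Spiegelhalter, 1988]. The resulting compound nodes have exponentially many states, and the messages between them are equally long.

Kozlov and Singh [1995] describe each edge of such a tree by a *sensitivity* matrix, which maps a change in the distribution of one node to the change in its neighbor. They store it as a product of two thin matrices, its *QR-representation*, so that a message has only as many entries as the matrix has rank. They close with a proposal: replace the network by a network $\mathbf{BN}(r)$ whose sensitivities have rank at most $r$, and trade precision for speed. They do not quantify the trade.

The precision that matters is relative precision. A posterior is a ratio of two probabilities, and both are tiny when many nodes are instantiated. Consider an edge made of $k$ parallel links between $n$-valued nodes, where a link makes each changed value $u<1$ times as likely as the unchanged one. Its exact rank is $n^k$. Random projection controls additive errors [Alon et al., 2013], and so gives constant relative error with rank $O(ku^{-2k})$. The trace inequality for rank [Welch, 1974; Alon, 2009] gives the lower bound $\Omega(M^k)$, where
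$$M=\frac{n}{1+(n-1)u^2}<\min\{n,u^{-2}\}.$$
These bounds are exponentially far apart. We show that $M$ is the true base: always for mean-square error, and for worst-case error when $n\ge5$ and the links are weak enough.

Section 2 defines the networks and the two measures of error. Section 3 treats one edge. There we sharpen the trace bound and build a random QR-representation whose noise in each entry is exactly proportional to that entry. Section 4 treats trees with $L$ edges, for $L/\epsilon$ subexponential in $k$. The rank must grow like $L$ if the approximation is random and is judged on each query separately (Theorem 1). It must grow like $L^2$ if one belief network is to serve all queries (Theorem 2). Section 5 works out two examples and compares the bounds with truncation of the singular value decomposition.

## 2 NOTATIONS

A *simple node* has $n\ge2$ states, and we write $m=n-1$. A *symmetric link* with sensitivity $\alpha\in(0,1)$ copies its parent with probability $\alpha$ and otherwise chooses a uniform state. It multiplies any change in the distribution of the parent by $\alpha$. Its conditional probability matrix is proportional to the matrix $K_1$ with ones on the diagonal and $u$ elsewhere. We put
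$$u=\frac{1-\alpha}{1+m\alpha},\qquad M=\frac{n}{1+mu^2}=\frac{(1+m\alpha)^2}{1+m\alpha^2},\qquad q=1-Mu^2. \tag{1}$$
Then $0<q<1$ and $M=1+mq$. Since $nu-1-mu^2=(1-u)(mu-1)$,
$$Mu\ge1\quad\text{if and only if}\quad mu\ge1. \tag{2}$$

A *compound node* consists of $k$ simple nodes and has $N=n^k$ states. An edge of $k$ parallel links is described by
$$K(x,y)=\prod_{i=1}^kK_1(x_i,y_i)=u^{d(x,y)},$$
where $d$ is the Hamming distance.

We consider a rooted tree of compound nodes with $L\ge1$ edges. A full instantiation is denoted by $\mathbf x$, the state of node $j$ by $x^j$, and the parent and child states on edge $e$ by $x^e$ and $y^e$. The joint distribution is
$$p(\mathbf x)=\prod_j\psi_j(x^j)\prod_eK(x^e,y^e), \tag{3}$$
where the $\psi_j$ are any positive functions for which $p$ sums to one. They allow an arbitrary positive prior at the root and dependencies inside the compound nodes.

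A real array $\tilde p(\mathbf x)$ has *rank at most $r$* if, for each edge, it has rank at most $r$ as a matrix indexed by the instantiations of the two sides of that edge. For a positive belief network on the tree, this says that all conditional probability matrices have rank at most $r$. The ranks of its sensitivity matrices are smaller by one [Kozlov and Singh, 1995].

For $0<\epsilon\le1/2$ we define two quantities.

* $r_{\rm each}$ is the least $r$ for which a *random real array* of rank at most $r$ satisfies $\mathbb E\,(\tilde p(\mathbf x)/p(\mathbf x)-1)^2\le\epsilon^2$ for each $\mathbf x$.
* $r_{\rm all}$ is the least $r$ for which a *belief network on the same tree*, of rank at most $r$, satisfies $|\tilde p(\mathbf x)/p(\mathbf x)-1|\le\epsilon$ for all $\mathbf x$.

By the triangle inequality, each guarantee is equivalent to the same guarantee for all events. The second therefore gives every posterior a relative error $O(\epsilon)$. By Chebyshev's inequality, the first does so with probability $0.99$ for any query and evidence fixed in advance.

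In asymptotic statements $n$ and $\alpha$ are fixed, $k\to\infty$, and $L/\epsilon=\exp(o(k))$. Some limit on $L/\epsilon$ is necessary, because rank $n^k$ gives zero error. Constants may depend on $n$ and $\alpha$, but not on the shape of the tree or on the $\psi_j$.

## 3 LOW-RANK SENSITIVITIES

### 3.1 A LOWER BOUND FOR ONE EDGE

Every row of $K$ has squared length $(1+mu^2)^k=N/M^k$. Let $\pi$ be the distribution of pairs in which $x$ is uniform and
$$\pi(y|x)=M^kK(x,y)^2/N. \tag{4}$$
We write $\langle\cdot\rangle$ for the average under $\pi$, $\|\cdot\|$ for the corresponding $L_2$ norm, and $\|\cdot\|_F$ for the Frobenius norm.

The eigenvalues of $K_1/n$ form the probability vector $\lambda=(1,\alpha,\dots,\alpha)/(1+m\alpha)$, and $\sum_a\lambda_a^2=1/M$. As $\lambda$ is positive and not uniform, the Cauchy–Schwarz inequality gives
$$\theta\equiv M^{1/2}\sum_a\lambda_a^{3/2}<1.$$

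**Lemma 1** *Let $A$ be a real $N\times N$ matrix of rank at most $r$, and let $Z(x,y)=A(x,y)/K(x,y)$. For every real function $t(x)$,*
$$\langle Z(x,x)\rangle\le\sqrt{r/M^k+\theta^k}\,\Big(\|Z-t\|+2\theta^{k/2}\|t\|\Big). \tag{5}$$

**Proof:** The eigenvalues $\mu$ of $K/N$ are the $k$-fold products of entries of $\lambda$, so $\sum\mu^{3/2}=\theta^kM^{-k/2}$. Let $\Pi$ be the orthogonal projection on the eigenvectors with $\mu>M^{-k}$. Comparing each term with $\mu^{3/2}$ gives
$$\operatorname{rank}\Pi\le\theta^kM^k,\qquad \sum_{\mu>M^{-k}}\mu\le\theta^k,\qquad \sum_{\mu\le M^{-k}}\mu^2\le\theta^kM^{-k}.$$
Both $K$ and $\Pi$ commute with the translations of $\mathbb Z_n^k$. Hence the diagonal entries of $K\Pi$ are equal and lie in $[0,\theta^k]$. Likewise, the rows of $K(I-\Pi)$ have equal squared lengths, at most $\theta^kN/M^k$.

Let $T$ be the diagonal matrix with entries $t(x)$, and let $C=A-TK\Pi$. Then
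$$\begin{aligned}
\operatorname{rank}C&\le r+\theta^kM^k,\\
\operatorname{tr}C&\ge N\big(\langle Z(x,x)\rangle-\theta^k\|t\|\big),\\
\|C\|_F&\le\|A-TK\|_F+\|TK(I-\Pi)\|_F\\
&\le NM^{-k/2}\big(\|Z-t\|+\theta^{k/2}\|t\|\big).
\end{aligned}$$
The trace is at most the sum of the singular values, so $\operatorname{tr}C\le\sqrt{\operatorname{rank}C}\,\|C\|_F$. Substituting the three bounds and using $\theta^k\le\theta^{k/2}\sqrt{r/M^k+\theta^k}$ proves (5). □

The freedom to choose $t$ will let us add up the errors of different edges.

### 3.2 RANDOM QR-REPRESENTATION

Lemma 1 shows how much noise a low-rank approximation must contain in total. Random projection spreads this noise evenly, so that it swamps the small entries of $K$. We instead use random magnitudes to place the noise and random signs to adjust the mean.

Take parameters $\tau,\gamma\in(0,1]$ and draw a vector $\rho\in\mathbb R^n$ as follows. With probability $1-\tau$, all its entries equal one. Otherwise a uniformly chosen entry equals $1+m\gamma$ and the others equal $1-\gamma$. For distinct states $a,a'$,
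$$\mathbb E\rho_a=1,\qquad\mathbb E\rho_a^2=1+m\tau\gamma^2,\qquad\mathbb E\rho_a\rho_{a'}=1-\tau\gamma^2, \tag{6}$$
and
$$\eta\equiv\mathbb E\sqrt{\rho_a\rho_{a'}}=1-\frac\tau n\Big(\sqrt{1+m\gamma}-\sqrt{1-\gamma}\Big)^2. \tag{7}$$
Call $(\tau,\gamma)$ *admissible* if $\eta\ge u$. In that case take signs $\xi_a\in\{-1,1\}$ of mean $\sqrt{u/\eta}$, independent of each other and of $\rho$, and put
$$f_a=\xi_a\sqrt{\rho_a}.$$
Then $\mathbb Ef_af_{a'}=K_1(a,a')$ for all $a,a'$. From independent copies $f^{(1)},\dots,f^{(k)}$ form
$$F(x)=\prod_{i=1}^kf^{(i)}_{x_i}.$$

**Lemma 2** *For all $n\ge2$ and $0<\alpha<1$ there is an admissible pair with $\tau\gamma^2=q$. For such a pair and all $x,y$,*
$$\mathbb E\,F(x)F(y)=K(x,y),\qquad\mathbb E\,F(x)^2F(y)^2=M^kK(x,y)^2. \tag{8}$$

**Proof:** If $\tau\gamma^2=q$, the second moments in (6) are $M$ and $Mu^2$. Thus $\mathbb Ef_a^2f_{a'}^2=MK_1(a,a')^2$ for all $a,a'$, and (8) follows by independence. It remains to find the pair.

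If $mu\ge1$, take $\tau=q$ and $\gamma=1$. By (7) and (2), $\eta=1-q=Mu^2\ge u$.

If $mu<1$, take $\tau=1$ and $\gamma=\sqrt q$. By (2), $\gamma^2=1-Mu^2>1-u>(m-1)/m$. In particular $m-1\le m(\gamma+\gamma^2)$, which is equivalent to $1+m\gamma\le(1+\gamma)(1+m\gamma^2)$. So for $a\ne a'$ we always have
$$\rho_a\rho_{a'}\le(1+m\gamma)(1-\gamma)\le(1+mq)(1-q)=M^2u^2.$$
Therefore $Mu^2=\mathbb E\rho_a\rho_{a'}\le Mu\,\eta$, and again $\eta\ge u$. □

The average of $r$ independent copies of $F(x)F(y)$ is a QR-representation of rank at most $r$. It is unbiased, and every entry has relative variance exactly $(M^k-1)/r$. Each copy is described by $kn$ numbers.

### 3.3 TRUNCATED QR-REPRESENTATION

To control all entries at once, we must remove the rare large values of $F$.

**Lemma 3** *Let $(\tau,\gamma)$ be admissible, with $(m-1)/m\le\gamma<1$ and $b\equiv1+m\gamma\ge1/u$. Put*
$$D=\mathbb E\rho_a\ln\rho_a,\qquad s=\frac{\ln(bu)}{\ln b},$$
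$$V=\max\{1+m\tau\gamma^2,\ (1-\tau\gamma^2)/u^2\},\qquad W=\exp(sD)/u.$$
*Fix a number $B$ with $B\ge V$ and $B>W$. If $0<\delta\le1$, $1/\delta=\exp(o(k))$, and $k$ is large, there is a matrix $A$ of rank $O(kB^k/\delta^2)$ with $|A(x,y)/K(x,y)-1|\le\delta$ for all $x,y$.*

**Proof:** Note that $0\le s<1$, and that $D\ge0$ by Jensen's inequality. Choose $\zeta>0$ with $W\exp(\zeta)\le B$. Let $\bar F(x)=F(x)$ if $\ln F(x)^2\le(D+\zeta)k$, and let $\bar F(x)=0$ otherwise. Fix $x,y$ and put
$$Y=\bar F(x)\bar F(y)/K(x,y).$$
By (6), $\mathbb EY^2\le V^k\le B^k$.

*The size of $Y$.* Write $g_i=(\rho^{(i)}_{x_i}\rho^{(i)}_{y_i})^{1/2}$. If $x_i\ne y_i$, then $g_i\le1$, since the hypothesis on $\gamma$ gives $(1+m\gamma)(1-\gamma)\le1$. If $x_i=y_i$, then $g_i^{1-s}\le b^{1-s}=1/u$. In both cases $g_i/K_1(x_i,y_i)\le g_i^s/u$. Whenever $Y\ne0$, it follows that
$$|Y|\le|F(x)F(y)|^su^{-k}\le\exp\big(s(D+\zeta)k\big)u^{-k}\le B^k.$$

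*The mean of $Y$.* The truncation does not depend on the signs. Averaging over them shows that $\mathbb EY$ is the probability that neither $F(x)$ nor $F(y)$ is truncated, when the law of each $\rho^{(i)}$ is reweighted by $g_i/\mathbb Eg_i$.

Under the reweighted law, the variables $\ln\rho^{(i)}_{x_i}$ are independent and bounded, and their sum is $\ln F(x)^2$. If $x_i=y_i$, the mean of the $i$-th variable is $D$. If $x_i\ne y_i$, its mean equals that of $\ln g_i$ by symmetry, and so is at most $0\le D$. The same holds for $y$. Hoeffding's inequality now gives
$$1-2\exp(-ck)\le\mathbb EY\le1$$
for a constant $c>0$ independent of $x,y$. For large $k$ the bias is at most $\delta/2$.

Let $A$ be the average of $r$ independent copies of $\bar F(x)\bar F(y)$. By Bernstein's inequality, $A(x,y)/K(x,y)$ differs from its mean by more than $\delta/2$ with probability at most $2\exp(-r\delta^2/(11B^k))$. If $r>11B^k\delta^{-2}\ln(2N^2)$, then with positive probability this happens for none of the $N^2$ entries. □

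We now determine when the truncation costs nothing in the exponent.

**Lemma 4** *Lemma 3 applies with $B=M$ in each of the following cases:*

*(a) $n\ge5$ and $\alpha$ is sufficiently small;*

*(b) $n\ge10$ and $\alpha\le(n-4)/(4(n-1))$, which includes all $\alpha\le1/6$.*

*For $n=2,3,4$ and sufficiently small $\alpha$, it applies with $B=M^{1.34}$, $M^{1.22}$, $M^{1.08}$ respectively.*

**Proof:** First let $n\ge3$. Put $z=mu$, which decreases from $m$ as $\alpha$ increases from zero. Take $\gamma=(m-1)/m$, so that $b=m$, and take
$$\tau=\frac q{\gamma^2}=\frac{m(m^2-z^2)}{(m-1)^2(m+z^2)}.$$
The range in (b) is $z\ge3$, and in the other cases $z$ is close to $m\ge2$. So we may assume $z^2\ge3$. This gives $(m^2-m+1)z^2\ge m(2m-1)$, which is equivalent to $\tau\le1$. By (7) and (2),
$$\eta=1-qm/n\ge1-q\ge u.$$
Also $bu=z\ge1$. Lemma 3 therefore applies, with
$$V=M,\qquad D=\omega\ln m,\qquad W=z^\omega/u,$$
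where
$$\omega=\tau\,\frac{m-1}{m+1}=\frac{m(m^2-z^2)}{(m^2-1)(m+z^2)}.$$
The condition $W<M$ becomes $G(z)>0$, where
$$G(z)=\ln\frac{(m+1)z}{m+z^2}-\omega(z)\ln z.$$
We have $G(1)=G(m)=0$. Differentiation gives, with $v=z^2$,
$$\frac{(m^2-1)(m+v)^2}{z}\,G'(z)=m^2(m+1)\ln v-\frac{m^2}v-(m^2-m-1)v-m^2(m-1). \tag{9}$$

(a) At $z=m$, the right side of (9) equals
$$m^2(m+1)\Big(2\ln m-m+1+\frac1m-\frac1{m^2}\Big).$$
The last factor decreases for $m\ge4$, and at $m=4$ it is $2\ln4-45/16<0$. Thus $G'(m)<0$, and $G$ is positive just below $m$.

(b) The right side of (9) is strictly concave in $v$. So on $[1,m]$ the function $G$ decreases, then increases, then decreases, where some of these phases may be empty. Since it vanishes at both ends, $G(3)>0$ implies $G>0$ on $[3,m)$.

We have $1-\omega(3)>(9+8/m)/(m+9)$. The logarithmic mean of two numbers is at least their geometric mean, so
$$G(3)=(1-\omega(3))\ln3-\ln\frac{m+9}{m+1}>\frac{(9+8/m)\ln3}{m+9}-\frac8{\sqrt{(m+1)(m+9)}}.$$
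As $(\ln3)^2>1.2$, this is positive provided that
$$1.2\,(81m+225+208/m)\ge64(m+9).$$
That inequality reads $33.2m+249.6/m\ge306$, and it holds for all $m\ge9$.

For the last assertion let $\alpha\to0$ and put $\ell=\ln(1/u)$. Then $\ln M\sim mq$ and $\ell\sim nq/2$. For $n=3,4$ the parameters above give
$$\frac{\ln W}{\ln M}\le\frac{D+\ell}{\ln M}\longrightarrow\frac{m\ln m}{m^2-1}+\frac n{2m}.$$
The limit is below $1.22$ for $n=3$ and below $1.08$ for $n=4$.

For $n=2$ take $\tau=1$ and $\gamma^2=2\ell/3$. For small $\alpha$ we have $\eta=\sqrt{1-\gamma^2}\ge u$ and $1+\gamma\ge1/u$. Since $D\sim\gamma^2/2$, both $\ln V$ and $\ln W$ are at most $(4/3+o(1))\ell$, while $\ln M\sim\ell$. □

## 4 APPROXIMATE INFERENCE IN TREES

An approximation of a whole network need not be built edge by edge, and it might use errors on one edge to cancel errors on another. The lower bounds in this section allow for both possibilities.

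### 4.1 ONE QUERY AT A TIME

**Theorem 1** *Fix $n\ge2$ and $0<\alpha<1$. For every network (3) with $0<\epsilon\le1/2$ and $L/\epsilon=\exp(o(k))$,*
$$\big((1-\epsilon)^2-o(1)\big)\frac{LM^k}{\epsilon^2}\ \le\ r_{\rm each}\ \le\ \left\lceil\frac{LM^k}{\epsilon^2}\right\rceil.$$
*The upper bound holds for all $k$ and $L$.*

**Proof:** *Upper bound.* On each edge, independently, replace $K$ in (3) by the average of $r$ copies of the matrix in Lemma 2. The resulting array $p'$ has rank at most $r$. For every $\mathbf x$, the ratio $p'(\mathbf x)/p(\mathbf x)$ has mean one and second moment
$$S=\Big(1+\frac{M^k-1}r\Big)^L\le\exp(LM^k/r).$$
The array $\tilde p=p'/S$ has mean-square relative error $1-1/S\le LM^k/r$.

*Lower bound.* Let $\tilde p$ be a random array of rank at most $r$ that meets the guarantee, and put $Z=\tilde p/p$. Extend $\pi$ to the tree by drawing the root uniformly and each child from (4). The transition matrix is doubly stochastic, so every pair $(x^e,y^e)$ has the distribution of Section 3.1. Define the conditional averages
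$$Z_e(x,y)=\langle Z\mid x^e=x,\ y^e=y\rangle,\qquad t_e(x)=\langle Z\mid x^e=x\rangle.$$

The matrix with entries $K(x,y)Z_e(x,y)$ has rank at most $r$. To see this, let $\mathbf x'$ and $\mathbf x''$ instantiate the parent and child sides of $e$. Every factor of (3) other than $K(x^e,y^e)$ belongs to one side, so
$$K(x^e,y^e)Z(\mathbf x)=\sum_{l=1}^rh'_l(\mathbf x')h''_l(\mathbf x'')$$
for some functions $h'_l,h''_l$. Given $(x^e,y^e)$, the two sides are independent under $\pi$. The law of the first depends only on $x^e$, and that of the second only on $y^e$. Averaging therefore leaves a sum of $r$ products.

Next, $Z_e-t_e$ is the orthogonal projection of $Z-1$ on the space $\mathcal H_e$ of functions of $(x^e,y^e)$ that have mean zero given $x^e$. These spaces are mutually orthogonal. Indeed, list the nodes with parents before children, and suppose that the child of $e$ comes after the child of $e'$. Given all nodes before the child of $e$, a function in $\mathcal H_{e'}$ is determined, while a function in $\mathcal H_e$ has mean zero. Bessel's inequality gives
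$$\sum_e\mathbb E\|Z_e-t_e\|^2\le\mathbb E\|Z-1\|^2\le\epsilon^2.$$
Hence some edge has $\mathbb E\|Z_e-t_e\|\le\epsilon/\sqrt L$.

Both $Z_e$ and $t_e$ are averages of values of $Z$, so $\mathbb E\langle Z_e(x,x)\rangle\ge1-\epsilon$ and $\mathbb E\|t_e\|\le1+\epsilon\le2$. Taking expectations in Lemma 1 yields
$$1-\epsilon\le\sqrt{r/M^k+\theta^k}\,\Big(\frac\epsilon{\sqrt L}+4\theta^{k/2}\Big).$$
Since $\theta^{k/2}=o(\epsilon/\sqrt L)$, the lower bound follows. □

As $\epsilon\to0$, the ratio of the two bounds tends to one. Independent sampling on each edge is then optimal even in the leading constant. The lower bound also covers networks with hidden nodes of at most $r$ states on the edges, since their joint distributions have rank at most $r$.

### 4.2 ALL QUERIES AT ONCE

If the evidence may be chosen after the approximation, the errors of different edges can be made to point in the same direction.

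**Theorem 2** *Fix $n\ge2$ and $0<\alpha<1$. For every network (3) with $0<\epsilon\le1/2$, $L/\epsilon=\exp(o(k))$, and $k$ large,*
$$r_{\rm all}\ge10^{-5}\,\frac{L^2M^k}{\epsilon^2}.$$
*If $n\ge10$ and $\alpha\le(n-4)/(4(n-1))$, or if $n\ge5$ and $\alpha$ is sufficiently small, then also*
$$r_{\rm all}=O\Big(k\,\frac{L^2M^k}{\epsilon^2}\Big).$$
*For $n=2,3,4$ and sufficiently small $\alpha$, the upper bound holds with $M$ replaced by $M^{1.34}$, $M^{1.22}$, $M^{1.08}$ respectively.*

**Proof:** *Upper bound.* Take the matrix $A$ given by Lemmas 3 and 4 with $\delta=\epsilon/(8L)$. Its entries are positive. Substitute it for $K$ on every edge of (3) and normalize. The result is a belief network on the same tree. Its conditional probability matrices are obtained from $A$ by scaling rows and columns, so they have the same rank. The ratio $\tilde p/p$ and its inverse are at most
$$\Big(\frac{1+\delta}{1-\delta}\Big)^L\le\exp(3\epsilon/8)\le1+\epsilon.$$

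*Lower bound.* Let $\tilde p$ meet the guarantee, with conditional probability matrices $A_e(x,y)$ of rank at most $r$. They are positive because $\tilde p$ is. Put $\phi_e(x,y)=\ln(A_e(x,y)/K(x,y))$. Then $\ln(\tilde p/p)$ is the sum of the $\phi_e(x^e,y^e)$ and of terms that depend on single nodes. Its values lie in an interval of length $\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon$.

Define the cross differences
$$c_e(x,x';y,y')=\phi_e(x,y)-\phi_e(x',y)-\phi_e(x,y')+\phi_e(x',y').$$
Choose two states, possibly equal, for each node $j$, and label them by $\sigma_j=\pm1$. On these instantiations,
$$\ln(\tilde p/p)=h_0+\sum_jh_j\sigma_j+\sum_{e=(j,j')}J_e\sigma_j\sigma_{j'},\qquad|J_e|=|c_e|/4,$$
with $c_e$ evaluated at the chosen states. Averaging the values at $\sigma$ and $-\sigma$ removes the linear terms. On a tree, the signs $\sigma_j\sigma_{j'}$ can be prescribed independently. So these averages include both $h_0+\sum|J_e|$ and $h_0-\sum|J_e|$. For every choice of the pairs of states, we conclude that
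$$\sum_e|c_e|\le6\epsilon. \tag{10}$$

Let $\Delta_e(x,x')=\max_{y,y'}|c_e(x,x';y,y')|$. By (10), $\Delta_e\le6\epsilon\le3$. For one parity of depth, at least $L/2$ edges have their parent at a depth of that parity. Give every node of this parity two independent uniform states. Give each of its children the two states that attain $\Delta_e$, and choose any remaining states arbitrarily.

Averaging (10) over these choices, we find an edge $e$ and a state $x'$ for which the mean of $\Delta_e(x,x')$ over $x$ is at most $12\epsilon/L$. Therefore the set
$$U=\{x:\Delta_e(x,x')\le24\epsilon/L\}$$
contains a fraction $\beta\ge1/2$ of all states.

Put $Z(x,y)=\exp c_e(x,x';y,x)$ for $x\in U$, and $Z(x,y)=0$ otherwise. The matrix with entries $Z(x,y)K(x,y)$ is obtained from $A_e$ by scaling rows and columns, so its rank is at most $r$. For $x\in U$ we have $Z(x,x)=1$. We also have $|Z(x,y)-1|\le168\epsilon/L$, because $|\exp(c)-1|\le7|c|$ for $|c|\le3$. Lemma 1, with $t$ the indicator of $U$, gives
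$$\beta\le\sqrt{r/M^k+\theta^k}\,\sqrt\beta\,\big(168\epsilon/L+2\theta^{k/2}\big).$$
Since $\theta^{k/2}=o(\epsilon/L)$ and $2\cdot168^2<10^5$, the lower bound follows. □

The exponential factor remains necessary under a weaker requirement. Suppose that a positive belief network on the tree has relative error $\epsilon$ only for the posterior of each compound node given all the others. Comparing two states of a child under two states of its parent gives $\Delta_e\le6\epsilon$. The last step of the proof then gives $r=\Omega(M^k/\epsilon^2)$.

## 5 EXAMPLES

**Example 1** *Two compound nodes are joined by $k$ links between ten-valued nodes, with sensitivity $\alpha=0.1$ and a uniform prior. What rank keeps all probabilities within one percent, and what rank is needed if we discard the smallest singular values?*

Here $u=9/19$ and $M=1.9^2/1.09\approx3.31$. Both bounds of Theorem 2 apply. Random projection has base $u^{-2}\approx4.46$.

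If we keep the $r$ largest singular values of $K$, the average diagonal entry of the result is the sum of the $r$ largest eigenvalues of $K/N$. This sum must be at least $1-\epsilon$. The eigenvalues form the product distribution $\lambda^{\otimes k}$, so the law of large numbers forces
$$r\ge\exp\big((H(\lambda)-o(1))k\big),\qquad H(\lambda)=-\sum_a\lambda_a\ln\lambda_a.$$
In this example $\exp H(\lambda)\approx5.66$.

The gap occurs for all $n$ and $\alpha$, since $H(\lambda)>-\ln\sum_a\lambda_a^2=\ln M$ by Jensen's inequality. As $\alpha\to0$, the ratio $H(\lambda)/\ln M$ grows like $\frac12\ln(1/\alpha)$.

**Answer:** The least rank grows by a factor of about $3.31$ per link. Truncating the singular values needs a factor of at least $5.65$, and exact inference a factor of $10$.

**Example 2** *In a tree of compound nodes, every link joins binary nodes. A child is true with probability $0.8$ if its parent is true, and with probability $0.5$ otherwise. What rank gives root-mean-square relative error $\epsilon$?*

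The links are not symmetric. However, a positive $2\times2$ matrix with odds ratio $\kappa>1$ becomes $K_1$, with $u=\kappa^{-1/2}$, after scaling its rows and columns. The scale factors can be absorbed into the $\psi_j$. Theorem 1 thus covers all binary links with a common odds ratio $\kappa>1$, with
$$M=\frac{2\kappa}{\kappa+1}.$$
Here $\kappa=4$ and $M=1.6$. Random projection gives no saving, because $u^{-2}=4$ exceeds $n=2$.

**Answer:** Rank $\lceil1.6^kL/\epsilon^2\rceil$ suffices. For $L/\epsilon$ subexponential in $k$, it is optimal up to the factor $(1-\epsilon)^2-o(1)$.

## DISCUSSION

For the networks studied here, the proposal of Kozlov and Singh [1995] yields an exponential reduction in rank, and the two theorems mark its limit. The best root-mean-square error is about $\sqrt{LM^k/r}$, so halving the error costs a factor of four in rank. The best representation does not come from deleting the weakest dependencies. Together they account for almost all of each diagonal entry of $K$, so our construction keeps them in expectation and controls where their noise falls.

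The inequality between trace, rank and Frobenius norm is classical [Welch, 1974; Alon, 2009], and by itself it gives $\Omega(M^k)$ for one edge. Our contributions are the constructions that attain this base, the sharp leading constant, and the two laws of growth in $L$.

Averaging random rank-one matrices is the method of random features [Rahimi and Recht, 2007]. Positive and generalized exponential features were designed to reduce the error on small kernel entries [Choromanski et al., 2021; Likhosherstov et al., 2022]. Lemma 2 has the same aim, and Theorem 1 shows that for our kernels no other random low-rank approximation improves on it asymptotically. Unbiased rank reduction has also been used for tensor networks [Ferris, 2015] and optimized for the Frobenius norm [Benzing et al., 2019]. Sui et al. [2026] obtain sharp rank bounds for softmax matrices when the dimension of the interaction is fixed, whereas here it grows with $k$.

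The sampling and truncation of product densities in Lemma 3 follow work on common information, which concerns nonnegative factorizations [Wyner, 1975; Braun et al., 2013; Yu and Tan, 2022]. Two-valued densities like $\rho$ appear in the study of symmetric sources by Witsenhausen [1976]. We apply such a decomposition to the *squared* entries of $K$, and recover $K$ itself through the signs.

Several questions remain open. We have not determined the exponent of $r_{\rm all}$ for $n\le4$ or for strong links. For weak binary links, the logarithm of the base lies between $(2-o(1))\alpha$ and $(8/3+o(1))\alpha$, where random projection gives $(4+o(1))\alpha$. Where the exponent is determined, a factor $k$ separates the bounds. Theorem 1 concerns mean-square error and does not exclude smaller ranks for methods that occasionally make enormous errors. Finally, our lower bounds concern rank, and hence the length of messages in the QR-representation. They do not bound the running time of algorithms that exploit other structure.
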